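# On the Strongly Pseudo-Monotone Regularization of Pseudo-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding a small multiple of the identity makes a monotone mapping strongly monotone, but it can destroy pseudo-monotonicity. We construct a substitute for this operation in Hilbert spaces. It turns every solvable variational inequality with a continuous pseudo-monotone mapping into strongly pseudo-monotone equations on a ball, whose solutions converge in norm to the least-norm solution. We deduce that a uniformly continuous pseudo-monotone mapping on a bounded closed convex set with nonempty interior is a uniform limit of strongly pseudo-monotone mappings. If the mapping is pseudo-monotone and $L$-Lipschitz on the whole space, an error $\varepsilon\le LR$ on a ball of radius $R$ yields a modulus of order $\varepsilon^2/(LR^2)$, and this order is optimal. On a compact convex subset of $\mathbb R^N$, every Lipschitz pseudo-monotone mapping is a uniform limit of strongly pseudo-monotone polynomial mappings. Weak continuity is never assumed.

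**Mathematics Subject Classification (2020).** 47H05, 47J20, 49J40, 41A29.

**Key words:** Variational inequality, pseudo-monotonicity, strong pseudo-monotonicity, Tikhonov regularization, polynomial approximation.

## 1 Introduction

Much of the theory of monotone variational inequalities (VIs) rests on the fact that $F+\varepsilon I$ is strongly monotone whenever $F$ is monotone. Every monotone problem is thus a limit of well-posed problems of the same kind. This is the basis of the Tikhonov and proximal point methods [1].

Pseudo-monotone VIs also have a well-behaved subclass. For a strongly pseudo-monotone Lipschitz mapping, the solution is unique and projection methods converge in norm [2, 3]. The usual passage to this subclass, however, fails. Although the classical Tikhonov trajectories still converge under suitable assumptions [4, 5], Tam, Yao and Yen [5] showed that the regularized mappings may all fail to be pseudo-monotone. Vuong [6] took this loss of structure as a reason to prefer the extragradient method [7]. He proved its weak convergence for pseudo-monotone, Lipschitz and sequentially weakly continuous mappings, and asked about strong convergence. Other algorithmic results [8, 9] work directly with the Minty inequality and do not regularize the mapping.

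This leaves a basic question. Is the failure a defect of the formula $F+\varepsilon I$, or are there pseudo-monotone mappings with no strongly pseudo-monotone mapping nearby? For gradients one can round the sublevel sets of the potential, as in the approximation theorems of Kannai [10] and Mas-Colell [11] for convex preferences. A general pseudo-monotone mapping has no sublevel sets. Nor can it simply be mollified, since the class is not closed under addition.

We show that the formula is at fault. Away from the constraints and the solutions, our replacement is

$$T(u)=\frac{F(y)}{\|F(y)\|}+\sigma u,\qquad y=u-r(u)\frac{F(y)}{\|F(y)\|},\qquad r(u)=\sigma\Big(R^2-\frac{\|u\|^2}{2}\Big).$$

Thus $F$ is evaluated after an implicit extragradient step. The length of this step depends on the point, and its variation compensates exactly for the Tikhonov term $\sigma u$. We obtain the following results.

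1. For every solvable VI with a continuous pseudo-monotone mapping, $T$ is strongly pseudo-monotone on the ball of radius $R$. If this ball contains a solution, the zero of $T$ tends in norm to the least-norm solution as $\sigma\to0$ (Theorem 3.3).
2. Let $K$ be bounded, closed and convex. A uniformly continuous pseudo-monotone mapping is a uniform limit on $K$ of strongly pseudo-monotone ones, provided it is given on a uniform neighbourhood of $K$ or $K$ has interior points. For Lipschitz mappings on a neighbourhood, the best modulus that can be guaranteed is quadratic in the error (Theorem 3.4 and Example 5.1). For monotone mappings it is linear.
3. For Lipschitz mappings on compact convex subsets of $\mathbb R^N$, the approximations can be chosen polynomial (Theorem 4.3).
4. No rule of the form $u\mapsto\Phi(u,F(u))$ provides such approximations for all Lipschitz pseudo-monotone mappings, even in the plane (Example 5.2).

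As an application, the extragradient method with backtracking converges in norm for a generic uniformly continuous pseudo-monotone mapping on a bounded closed convex set with interior points (Corollary 3.6).

Some ingredients are familiar. Steps of prescribed length occur in trust-region methods and in the ball-proximal point method for minimization [12]. For a gradient and a constant $r$, the step above replaces sublevel sets by their outer parallel bodies, in analogy with the Yosida approximation. The central point here is inequality (3.3), which compares steps of different lengths and needs no potential.

Sec. 2 fixes the notation. Sec. 3 contains the regularization and the density theorem, and Sec. 4 treats Lipschitz and polynomial approximations. Two examples are given in Sec. 5, and Sec. 6 lists what remains open.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $B(a,r)$ is a closed ball, and $B_R=B(0,R)$. For a nonempty closed convex set $K$, we write $d_K$ for the distance to $K$ and put $K_\delta=\{u:d_K(u)\le\delta\}$. The projection $P_K(u)$ is the only point $z\in K$ with

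$$\langle u-z,v-z\rangle\le0\quad\forall v\in K.\tag{2.1}$$

For $F:K\to H$, we denote by $\mathrm{Sol}(K,F)$ the set of $u^*\in K$ such that $\langle F(u^*),u-u^*\rangle\ge0$ for all $u\in K$.

**Definition 2.1** *A mapping $F:K\to H$ is called*

(a) *pseudo-monotone if, for all $u,v\in K$,*
$$\langle F(u),v-u\rangle\ge0\ \Rightarrow\ \langle F(v),v-u\rangle\ge0;$$

(b) *strongly pseudo-monotone with modulus $\gamma>0$ if, for all $u,v\in K$,*
$$\langle F(u),v-u\rangle\ge0\ \Rightarrow\ \langle F(v),v-u\rangle\ge\gamma\|v-u\|^2 .$$

**Remark 2.2** By contraposition, (a) is equivalent to the same implication with both inequalities strict. Multiplying $F$ by a function $\varphi\ge\eta>0$ preserves (b), with modulus $\eta\gamma$. A sufficient condition for (b) is

$$\min\{\langle F(u),v-u\rangle,\ \langle F(v),u-v\rangle\}\le-\gamma\|u-v\|^2\quad\forall u,v\in K.\tag{2.2}$$

We use the Minty lemma and the existence theorem that follows from it by weak compactness; see [13].

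**Proposition 2.3** *Let $K$ be nonempty, closed and convex, and let $F:K\to H$ be continuous and pseudo-monotone. Then*
$$\mathrm{Sol}(K,F)=\{u^*\in K:\langle F(u),u-u^*\rangle\ge0\ \ \forall u\in K\}.$$
*This set is closed and convex. It is nonempty if $K$ is bounded.*

## 3 A Regularization that Preserves Pseudo-Monotonicity

Let $C$ be nonempty, closed and convex, and let $F:C\to H$ be continuous and pseudo-monotone. Assume that $S=\mathrm{Sol}(C,F)$ is nonempty. For $y\in C$ put

$$D(y)=\begin{cases}\{v\in C:\langle F(y),v-y\rangle\le0\},&y\notin S,\\ S,&y\in S.\end{cases}$$

Each $D(y)$ is closed and convex and contains $y$. Proposition 2.3 and pseudo-monotonicity give, for all $y,y'\in C$,

$$S\subset D(y)\subset C,\qquad\text{and}\qquad y'\in D(y)\ \text{ or }\ y\in D(y').\tag{3.1}$$

These sets take the place of sublevel sets, although they need not be nested.

**Definition 3.1** *Let $a\in H$ and $r>0$. A point $y\in C$ is an $r$-step from $a$ if*

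(i) *$\langle a-y,v-y\rangle\le0$ for all $v\in D(y)$;*

(ii) *$\|a-y\|<r$ implies $y\in S$;*

(iii) *$\|a-y\|>r$ implies $y=P_C(a)$.*

With any $a,y\in H$ and $r>0$ we associate

$$n=\frac{a-y}{\max\{r,\|a-y\|\}},\qquad c=\frac{1+\|n\|^2}{2}\in\Big[\frac12,1\Big],\qquad h=\langle n,a-y\rangle-cr.\tag{3.2}$$

The quantities belonging to a second triple $(a',r',y')$ carry primes.

**Proposition 3.2** *For every $a\in H$ and $r>0$ there is exactly one $r$-step $y(a,r)$. Any two steps satisfy, after interchanging them if necessary,*

$$\langle n,a'-a\rangle+c(r-r')+\frac{r'}2\|n-n'\|^2\le0.\tag{3.3}$$

*In particular, the associated vector $n=n(a,r)$ satisfies*

$$\min\{r,r'\}\,\|n-n'\|^2\le2\big(\|a-a'\|+|r-r'|\big).\tag{3.4}$$

**Proof** *Existence.* If $d_C(a)\ge r$, take $y=P_C(a)$. If $d_S(a)\le r$, take $y=P_S(a)$. Otherwise, Proposition 2.3 provides $y\in\mathrm{Sol}(C\cap B(a,r),F)$, and $y\notin S$ because $d_S(a)>r$.

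Let $v\in C$ satisfy $\langle F(y),v-y\rangle<0$. At least one such point $v_0$ exists, since $y\notin S$. None of the points $y+t(v-y)$, $0<t\le1$, belongs to $B(a,r)$. Letting $t\to0$ gives $\|a-y\|=r$ and $\langle a-y,v-y\rangle\le0$. An arbitrary $v\in D(y)$ is the limit of the points $(1-t)v+tv_0$, to which this argument applies. Hence (i) holds, and (ii) and (iii) are vacuous.

*The inequality.* Consider first two arbitrary triples. Since $n'$ is the projection of $z=(a'-y')/r'$ onto the unit ball, (2.1) gives $\|n-z\|^2\ge\|n'-z\|^2+\|n-n'\|^2$. After expansion this reads
$$\langle n,a'-y'\rangle-cr'\le h'-\frac{r'}2\|n-n'\|^2 .$$
Subtracting the definition of $h$, we obtain

$$\langle n,a'-a\rangle+c(r-r')+\frac{r'}2\|n-n'\|^2\le h'-h+\langle n,y'-y\rangle.\tag{3.5}$$

We have $h=(\|a-y\|^2-r^2)/(2r)$ if $\|a-y\|\le r$, and $h=\|a-y\|-r$ otherwise. Thus $h$ has the sign of $\|a-y\|-r$.

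Now let $y,y'$ be steps, labelled so that $h'\le h$. It suffices to show that $\langle n,y'-y\rangle\le0$.

- If $h'=h$, then (3.1) lets us choose the labels so that $y'\in D(y)$, and (i) applies.
- If $h'<h$ and $h>0$, then $y=P_C(a)$, and (2.1) applies.
- If $h'<h\le0$, then $y'\in S\subset D(y)$, and (i) applies.

This proves (3.3), and (3.4) follows.

*Uniqueness.* Let $(a,r)=(a',r')$. Then $n=n'$ by (3.4). If both steps lie in $B(a,r)$, they equal $a-rn$. If one does not, then $d_C(a)>r$ and both equal $P_C(a)$. ∎

We record the meaning of a step in the interior:

$$B(a,r)\subset\operatorname{int}C\quad\Longrightarrow\quad y=a-rn\ \text{ and }\ F(y)=\|F(y)\|\,n.\tag{3.6}$$

Indeed, (iii) gives $\|a-y\|\le r$, so $y=a-rn\in\operatorname{int}C$. If $y\in S$, then $F(y)=0$. If $y\notin S$, then $\|n\|=1$, and $D(y)$ coincides near $y$ with a half-space whose outer normal is $F(y)\ne0$. So (i) gives $n=F(y)/\|F(y)\|$.

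**Regularization Scheme**

**Data:** $R>0$, $\sigma>0$ and $u\in B_R$.

**Step 1:** Put $r(u)=\sigma\big(R^2-\|u\|^2/2\big)\in[\sigma R^2/2,\ \sigma R^2]$.

**Step 2:** Take $y=y(u,r(u))$, and form $n$ and $c$ by (3.2).

**Step 3:** Set $T(u)=n+\sigma c\,u$.

**Theorem 3.3** *Let $F$ be continuous and pseudo-monotone on $C$, with $S\neq\emptyset$. Put $u^*=P_S(0)$.*

(a) *The mapping $T:B_R\to H$ is Hölder continuous with exponent $1/2$ and satisfies (2.2) with $\gamma=\sigma/4$. In particular, it is strongly pseudo-monotone.*

(b) *If $\|u^*\|\le R$ and $\sigma R<1$, then $T$ has exactly one zero $u_\sigma$, and*
$$y(u_\sigma,r(u_\sigma))=u^*,\qquad\|u_\sigma-u^*\|\le\sigma^2R^2\|u^*\|.$$

(c) *If $B(u,\sigma R^2)\subset\operatorname{int}C$, then $\|u-y\|\le\sigma R^2$ and*
$$\big\|\,\|F(u)\|\,T(u)-F(u)\big\|\le2\|F(u)-F(y)\|+\sigma R\|F(u)\|.$$

**Proof** (a) Hölder continuity follows from (3.4). For $u,u'\in B_R$,
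$$r(u)-r(u')=\sigma\langle u,u'-u\rangle+\frac\sigma2\|u'-u\|^2 .$$
Since $c\ge1/2$, this yields

$$\langle n,u'-u\rangle+c\big(r(u)-r(u')\big)\ge\langle T(u),u'-u\rangle+\frac\sigma4\|u'-u\|^2.\tag{3.7}$$

By (3.3), the left side is nonpositive for one of the two orders of $u,u'$. This is (2.2).

(b) There is at most one zero by (a). If $u^*=0$, then $T(0)=0$. Suppose that $u^*\neq0$. For $0\le t\le1$ we have $P_S(tu^*)=u^*$. Let $[t_0,1]\subset[0,1]$ be the largest interval ending at $1$ on which $(1-t)\|u^*\|\le r(tu^*)$. On this interval the step from $tu^*$ is $u^*$, so
$$T(tu^*)=\Big(\sigma ct-\frac{1-t}{r(tu^*)}\Big)u^* .$$
The coefficient is continuous and is positive at $t=1$. It is negative at $t_0$: this is clear if $t_0=0$, and otherwise it equals $\sigma t_0-1/\|u^*\|<0$. Hence it vanishes at some $t$, and there $1-t=\sigma ct\,r(tu^*)\le\sigma^2R^2$.

(c) By (3.6),
$$\|F(u)\|n-F(u)=\big(\|F(u)\|-\|F(y)\|\big)n+F(y)-F(u).$$
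It remains to use $\|n\|\le1$ and $\|\sigma cu\|\le\sigma R$. ∎

Restoring the length of $F$ gives the density theorem.

**Theorem 3.4** *Let $K\subset B_R$ be nonempty, closed and convex, and let $\varepsilon>0$.*

(a) *Let $F$ be uniformly continuous and pseudo-monotone, either on $K_\delta$ for some $\delta>0$, or on $K$ with $\operatorname{int}K\ne\emptyset$. Then there is a uniformly continuous $G:K\to H$ which satisfies (2.2) for some $\gamma>0$ and*
$$\sup_{u\in K}\|G(u)-F(u)\|\le\varepsilon .$$

(b) *If $\varepsilon\le LR$ and $F$ is $L$-Lipschitz and pseudo-monotone on $K_{\varepsilon/L}$, then one can take*
$$\gamma=\frac{\varepsilon^2}{80LR^2}.$$

**Proof** (a) Suppose that $F$ is given only on $K$ and that $B(z,\rho)\subset K$. For $0<t<1$, the map $u\mapsto(1-t)u+tz$ sends $K_{t\rho}$ into $\operatorname{int}K$. Hence

$$u\mapsto F((1-t)u+tz)\tag{3.8}$$

is uniformly continuous and pseudo-monotone on $K_{t\rho}$. It tends to $F$ uniformly on $K$ as $t\to0$. So it suffices to treat $F$ on $C=K_\delta$.

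Since $C$ is bounded, $S\ne\emptyset$. Let $\omega$ be the modulus of continuity of $F$, and let $m$ and $M$ be the infimum and supremum of $\|F\|$ on $K$. Here $M<\infty$, since $K$ is bounded and convex. For $\sigma R^2<\delta$ and $\eta>0$, define
$$G(u)=(\|F(u)\|+\eta)\,T(u).$$
By Theorem 3.3, $G$ is uniformly continuous, satisfies (2.2) with $\gamma=(m+\eta)\sigma/4$, and

$$\sup_K\|G-F\|\le2\omega(\sigma R^2)+\sigma RM+\eta(1+\sigma R).\tag{3.9}$$

The right side is at most $\varepsilon$ for small $\sigma$ and $\eta$.

(b) Choose
$$\eta=\frac\varepsilon2,\qquad\sigma=\frac{\varepsilon}{2R(m+5LR)}.$$
Then $\sigma R^2\le\varepsilon/(10L)$. Since $M\le m+2LR$, the right side of (3.9) is at most $\varepsilon/2+\sigma R(m+5LR)=\varepsilon$. Finally,
$$\frac{(m+\eta)\sigma}4=\frac{\varepsilon}{8R}\cdot\frac{m+\varepsilon/2}{m+5LR}\ge\frac{\varepsilon^2}{80LR^2}.\qquad∎$$

**Remark 3.5** Suppose that $B(u,r)\subset\operatorname{int}C$, that $F$ is $L$-Lipschitz, and that $\|F(u)\|\ge3Lr$. Then $y\mapsto u-rF(y)/\|F(y)\|$ is a contraction of $B(u,r)$ with ratio $1/2$, and its fixed point is $y(u,r)$. So the step is easy to compute there. Within distance $r$ of $S$, however, the step is the projection onto $S$. Theorem 3.3(b) is therefore a structural statement and not a complexity bound.

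We now apply the density theorem to the extragradient method
$$\bar u^k=P_K(u^k-\lambda_kF(u^k)),\qquad u^{k+1}=P_K(u^k-\lambda_kF(\bar u^k)).$$
We use backtracking in the manner of Khobotov [14]: $\lambda_k$ is the largest of $1,\frac12,\frac14,\dots$ for which

$$\lambda_k\|F(u^k)-F(\bar u^k)\|\le\tfrac12\|u^k-\bar u^k\|.\tag{3.10}$$

Once density is known, the category argument follows a standard pattern; see [15].

**Corollary 3.6** *Let $K$ be bounded, closed and convex, with nonempty interior. Let $\mathcal P$ be the set of uniformly continuous pseudo-monotone mappings $K\to H$, with the uniform metric. Then $\mathcal P$ contains a dense $G_\delta$ subset $\mathcal G$ of its completion with the following property. For $F\in\mathcal G$ the VI has a unique solution, and the above method converges to it in norm from every $u^0\in K$.*

**Proof** The completion $X$ is the uniform closure of $\mathcal P$. Let $U_j$ be the set of $F\in X$ for which there is $\eta>0$ with
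$$\min\{\langle F(u),v-u\rangle,\langle F(v),u-v\rangle\}\le-\eta\quad\text{whenever }\|u-v\|\ge1/j .$$
Each $U_j$ is open, and it is dense by Theorem 3.4. By Baire's theorem, $\mathcal G=\bigcap_jU_j$ is dense. Every $F\in\mathcal G$ is pseudo-monotone and has exactly one solution $u^*$. Taking $v=u^*$ shows that, for sequences in $K$,

$$\limsup_k\,\langle F(x^k),x^k-u^*\rangle\le0\quad\Longrightarrow\quad\|x^k-u^*\|\to0.\tag{3.11}$$

Put $e_k=\|u^k-P_K(u^k-F(u^k))\|$. We may assume that $e_k>0$ for all $k$, since otherwise the sequence becomes constant at $u^*$. Recall that $\|u^k-P_K(u^k-\lambda F(u^k))\|\ge\lambda e_k$ for $0<\lambda\le1$. As $F$ is bounded and uniformly continuous, the backtracking terminates, and $\lambda_k$ stays away from zero if $e_k$ does. The usual extragradient estimate [1, 7] and (3.10) give
$$\begin{aligned}\|u^{k+1}-u^*\|^2&\le\|u^k-u^*\|^2-\|u^k-\bar u^k\|^2+\lambda_k^2\|F(u^k)-F(\bar u^k)\|^2\\&\le\|u^k-u^*\|^2-\tfrac34\lambda_k^2e_k^2 .\end{aligned}$$
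Hence $\liminf e_k=0$. By (2.1),
$$\langle F(u^k),u^k-u^*\rangle\le\big(\sup_K\|F\|+\operatorname{diam}K\big)e_k .$$
So (3.11) applies to a subsequence. Since $\|u^k-u^*\|$ is nonincreasing, the whole sequence converges. ∎

## 4 Lipschitz and Polynomial Approximations

The estimate (3.4) gives only Hölder continuity. To obtain smooth approximations, we modify $T$ in a thin layer outside the set $\{d_S\le r\}$. We also replace (2.2) by a differential inequality that survives mollification.

Call a Lipschitz mapping $V:K\to H$ *regular* if there are $\mu,\tau>0$ such that, on every segment $t\mapsto u+tv$ in $K$ with $\|v\|=1$, the function $g(t)=\langle V(u+tv),v\rangle$ satisfies

$$\dot g(t)\ge\mu\quad\text{for almost all }t\text{ with }|g(t)|\le\tau.\tag{4.1}$$

**Lemma 4.1** *A regular mapping on a convex set $K\subset B_R$ is strongly pseudo-monotone.*

**Proof** By (4.1), the truncation of $g$ to $[-\tau,\tau]$ is nondecreasing. Let $g(0)\ge0$ and $t>0$. If $g(t)<\tau$, then $0\le g<\tau$ on $[0,t]$, so $g(t)\ge\mu t$. As $t\le2R$, in all cases $g(t)\ge t\min\{\mu,\tau/(2R)\}$. ∎

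Let $C=K_\delta$ and $S=\mathrm{Sol}(C,F)$. We shall assume that

$$y^k\in C,\quad F(y^k)\to0\quad\Longrightarrow\quad d_S(y^k)\to0.\tag{4.2}$$

This holds automatically in finite dimensions, because $C$ is then compact and the zeros of $F$ belong to $S$. It also holds if $\|F\|$ is bounded away from zero.

**Proposition 4.2** *Let $K\subset B_R$ be nonempty, closed and convex. Let $F$ be $L$-Lipschitz and pseudo-monotone on $C=K_\delta$, and assume (4.2). If $0<2\sigma R^2\le\delta$, there is a regular $V:K\to H$ with $\|V\|\le1+\sigma R$ and*

$$\big\|\,\|F(u)\|\,V(u)-F(u)\big\|\le3L\sigma R^2+\sigma R\|F(u)\|\quad\forall u\in K.\tag{4.3}$$

**Proof** Put
$$r_0=\frac{\sigma R^2}4,\qquad\beta=\frac{\sigma r_0}8,\qquad w_0=r_0\exp(-1/\beta).$$
Thus $2r_0\le r(u)\le4r_0$ on $K$, and $\delta\ge8r_0$. By (4.2) there is $\nu>0$ such that $\|F(y)\|\ge\nu$ whenever $y\in C$ and $d_S(y)\ge w_0$. Set $\ell=L/\nu$.

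*Step 1: the steps are Lipschitz away from $S$.* Let
$$\Omega=\{(u,\rho):u\in K,\ \ r_0\le\rho\le4r_0,\ \ d_S(u)-\rho\ge w_0\}.$$
For $(u,\rho)\in\Omega$, write $y=y(u,\rho)$ and $n=n(u,\rho)$. By (3.6),
$$u=y+\rho n,\qquad d_S(y)\ge w_0,\qquad n=F(y)/\|F(y)\|.$$
Take a second point of $\Omega$ and put
$$\Delta=\|u-u'\|+|\rho-\rho'|,\quad s=\|n-n'\|,\quad\xi=\langle n,y'-y\rangle,\quad e=y'-y-\xi n.$$
Then $\xi=\langle n,u'-u\rangle+\rho-\rho'+\rho's^2/2$, so $|\xi|\le5\Delta$ by (3.4).

Suppose that $5\Delta\le4r_0$. Then $y+e=y'-\xi n\in C$. Since $\langle F(y),e\rangle=0$, pseudo-monotonicity gives $\langle F(y'-\xi n),e\rangle\ge0$. Hence $\langle F(y'),e\rangle\ge-L|\xi|\|e\|$. Dividing by $\|F(y')\|$ and using $\langle n,e\rangle=0$, we get

$$\langle n'-n,e\rangle\ge-\ell|\xi|\,\|e\|.\tag{4.4}$$

Moreover, $e=-\rho'(n'-n)+z$, where $z=u'-u+(\rho-\rho'-\xi)n$ has norm at most $6\Delta$. Substituting this in (4.4) yields
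$$r_0s^2\le(6+20\ell r_0)\Delta s+30\ell\Delta^2 .$$
So $s$ is at most a constant multiple of $\Delta$. The same is true when $5\Delta>4r_0$, since $s\le2$. Thus $n$ and $y$ are Lipschitz on $\Omega$.

*Step 2: definition of $V$.* Let $n_0(u)$ and $c_0(u)$ be given by (3.2) for the triple $(u,r(u),P_S(u))$, and put
$$T_0(u)=n_0(u)+\sigma c_0(u)u.$$
This mapping is Lipschitz on $K$. For two such triples, the last term of (3.5) is nonpositive in both orders. Adding the two inequalities and using (3.7), we find

$$\langle T_0(u')-T_0(u),u'-u\rangle\ge\frac\sigma2\|u'-u\|^2.\tag{4.5}$$

Define
$$\theta(w)=\begin{cases}0,&w\le w_0,\\ \beta\log(w/w_0),&w_0\le w\le r_0,\\ 1,&w\ge r_0.\end{cases}$$
Choose $\kappa\in\,]0,1]$ with $3\kappa(\ell+3r_0\ell^2)\le\sigma/8$. Put $\hat\theta=\max\{\theta,\kappa\}$ and $\Theta(w)=\int_0^w\hat\theta$. The equations

$$\Theta(w)=d_S(u)-r(u),\qquad\rho=d_S(u)-w\tag{4.6}$$

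define Lipschitz functions $w(u)$ and $\rho(u)$. For $w\ge0$ we have $0\le w-\Theta(w)\le r_0$, and hence $\rho\in[r_0,4r_0]$. So $(u,\rho(u))\in\Omega$ whenever $w(u)\ge w_0$. Set
$$V(u)=T_0(u)+\theta(w)\big(n(u,\rho)-n_0(u)\big),$$
where the last term is zero for $w\le w_0$. By Step 1, $V$ is Lipschitz.

The vector $V-\sigma c_0u$ lies in the unit ball, so $\|V\|\le1+\sigma R$. If $w\ge r_0$, this vector is $n(u,\rho)$, and (4.3) follows as in Theorem 3.3(c). If $w<r_0$, then $d_S(u)\le5r_0<\delta$. In that case $P_S(u)$ is an interior solution, hence a zero of $F$. Therefore $2\|F(u)\|\le10Lr_0\le3L\sigma R^2$, and (4.3) holds again.

*Step 3: regularity.* We prove (4.1) with $\mu=\sigma/2$ and $\tau=\kappa w_0/(2r_0)\le\kappa$. Let $u$ move along a segment with unit velocity $v$. All functions involved are Lipschitz, so they are differentiable almost everywhere along the segment. On the set where $w\le w_0$ we have $V=T_0$, and (4.5) gives $\dot g\ge\sigma/2$ almost everywhere on this set.

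Now consider a point of differentiability with $w>w_0$ and $|g|\le\tau$. There $d_S(u)>r(u)$, so $n_0=\nabla d_S$ and $c_0=1$. Put $b=\langle n-n_0,v\rangle$. Then

$$\dot g=\sigma+(1-\theta)\langle\dot n_0,v\rangle+\theta\langle\dot n,v\rangle+b\,\frac{d}{dt}\theta(w).\tag{4.7}$$

The second term is nonnegative because $d_S$ is convex. Differentiating (4.6) gives

$$\hat\theta\,\dot w=g-\theta b,\qquad\dot\rho=\langle n_0,v\rangle-\dot w.\tag{4.8}$$

To estimate the third term, put $\alpha=\langle n,\dot y\rangle$. From $v=\dot y+\dot\rho\,n+\rho\dot n$ and $\langle n,\dot n\rangle=0$ we obtain
$$\alpha=b+\dot w,\qquad\dot y-\alpha n=v-\langle n,v\rangle n-\rho\dot n .$$
Passing to difference quotients in (4.4) gives $\langle\dot n,\dot y-\alpha n\rangle\ge-\ell|\alpha|\|\dot y-\alpha n\|$. Consequently,
$$\langle\dot n,v\rangle\ge\rho\|\dot n\|^2-\ell|\alpha|\big(1+\rho\|\dot n\|\big)\ge-\ell|\alpha|-r_0\ell^2\alpha^2 .$$
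By (4.8), $\hat\theta\alpha=g+(\hat\theta-\theta)b$, whose absolute value is at most $3\kappa$. Thus $|\alpha|\le3$ and $\theta|\alpha|\le3\kappa$. It follows that
$$\theta\langle\dot n,v\rangle\ge-3\kappa(\ell+3r_0\ell^2)\ge-\sigma/8 .$$

For the last term, apply Definition 3.1(i) to $P_S(u)\in D(y)$. Since $P_S(u)-y=\rho n-d_S(u)n_0$, this gives $\rho\le d_S(u)\langle n,n_0\rangle$. Therefore
$$b^2\le\|n-n_0\|^2\le\frac{2w}{d_S(u)}\le\frac w{r_0}.$$
Also $|\dot w|\le|b|+\tau/\kappa$ by (4.8), and $|b|\le2$. Hence
$$\Big|b\,\frac d{dt}\theta(w)\Big|\le\frac\beta w\Big(b^2+\frac{2\tau}\kappa\Big)\le\frac{2\beta}{r_0}=\frac\sigma4 .$$
Inserting these estimates in (4.7), we get $\dot g\ge5\sigma/8$. ∎

**Theorem 4.3**

(a) *Let $K\subset H$ be nonempty, bounded, closed and convex. Let $F$ be Lipschitz and pseudo-monotone on some $K_\delta$, and assume (4.2). Then $F$ is a uniform limit on $K$ of Lipschitz strongly pseudo-monotone mappings.*

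(b) *Let $K\subset\mathbb R^N$ be nonempty, compact and convex. Every Lipschitz pseudo-monotone $F:K\to\mathbb R^N$ is a uniform limit of polynomial mappings $P$ that are strongly pseudo-monotone on $K$. If $\operatorname{int}K\ne\emptyset$, they can be chosen so that*

$$u\in K,\quad v\ne0,\quad\langle P(u),v\rangle=0\quad\Longrightarrow\quad\langle P'(u)v,v\rangle>0.\tag{4.9}$$

**Proof** (a) Take $(\|F\|+\eta)V$ with $\sigma$ and $\eta$ small, and apply Proposition 4.2, Lemma 4.1 and Remark 2.2.

(b) The component of $F$ orthogonal to the affine hull of $K$ does not enter Definition 2.1. It can be approximated by any polynomial mapping with values in that orthogonal subspace. We may therefore assume that $\operatorname{int}K\neq\emptyset$. By (3.8), we may also assume that $F$ is Lipschitz and pseudo-monotone on some $K_{2\delta}$.

Apply Proposition 4.2 with $K_\delta$ in place of $K$. We obtain a regular $V$ on $K_\delta$ and, by smoothing $\|F\|+\eta$, a positive smooth function $\varphi$ such that $\varphi V$ is as close to $F$ as we wish. Since $V$ is Lipschitz, (4.1) and Fubini's theorem give $\Lambda>0$ such that, for every unit vector $v$,
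$$\langle V'(u)v,v\rangle+\Lambda\langle V(u),v\rangle^2\ge\mu\quad\text{for almost all }u\in K_\delta .$$

Let $V_j=V*\chi_j$, where $\chi_j\ge0$ are mollifiers with shrinking supports. Convolve the last inequality with $\chi_j$. The difference
$$\langle V,v\rangle^2*\chi_j-\langle V_j,v\rangle^2$$
tends to zero uniformly for $u\in K$ and $\|v\|=1$. So $V_j$ satisfies (4.9) for large $j$. The same holds for $\varphi V_j$, because the additional term $\langle\nabla\varphi,v\rangle\langle V_j,v\rangle$ vanishes under the hypothesis of (4.9).

By compactness of $K\times\{\|v\|=1\}$, condition (4.9) is stable under small $C^1$ perturbations. Hence it holds for a polynomial mapping $P$ close enough to $\varphi V_j$ in $C^1(K)$. By the same compactness, (4.9) implies that $P$ is regular. Lemma 4.1 completes the proof. ∎

**Remark 4.4** Condition (4.9) is the classical sufficient Jacobian test for pseudo-monotonicity; see [16]. Theorem 4.3 shows that this test is complete up to approximation. More precisely, let $K\subset\mathbb R^N$ be compact and convex with interior points. A nowhere vanishing Lipschitz mapping on $K$ is pseudo-monotone on $\operatorname{int}K$ if and only if it is a uniform limit of polynomial mappings satisfying (4.9).

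Necessity follows from the proof above, since (3.8) uses only interior points. Conversely, for such a limit, $\langle F(u),v-u\rangle>0$ implies $\langle F(v),v-u\rangle\ge0$. The case $\langle F(u),v-u\rangle=0$ follows on replacing $v$ by $v+tF(u)$ and letting $t\downarrow0$.

## 5 Two Illustrative Examples

For a monotone $F$ on $B_R$, the mapping $F+(\varepsilon/R)I$ has error $\varepsilon$ and modulus $\varepsilon/R$. The first example shows that the smaller modulus in Theorem 3.4(b) is optimal up to a constant factor.

**Example 5.1** Let $H=\mathbb R^2$, $K=B_R$, $0<\varepsilon\le LR$, and
$$F(u)=\big(0,\ L|u_1|+\varepsilon\big).$$
This mapping is $L$-Lipschitz. It is pseudo-monotone on $\mathbb R^2$, being a positive multiple of a constant vector. Let $G$ be any strongly pseudo-monotone mapping on $K$ with modulus $\gamma$ and $\sup_K\|G-F\|\le\varepsilon$.

Take $u^\pm=(\pm R,0)$ and $v=(0,t)$, where $t=\varepsilon/L$. Then
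$$\langle G(u^\pm),v-u^\pm\rangle\ge(LR+\varepsilon)t-\varepsilon(R+t)=0 .$$
Hence $\langle G(v),v-u^\pm\rangle\ge\gamma R^2$. Averaging over the two signs gives $\gamma R^2\le\langle G(v),v\rangle\le2\varepsilon t$, that is,
$$\gamma\le\frac{2\varepsilon^2}{LR^2}.$$

The second example shows that the value of $F$ at the current point is not enough to regularize it.

**Example 5.2** Let $K$ be the unit disc in $\mathbb R^2$, let $\varepsilon<1/2$, and let $\Phi:K\times\mathbb R^2\to\mathbb R^2$ be arbitrary. Suppose that, for every $1$-Lipschitz pseudo-monotone $F:\mathbb R^2\to\mathbb R^2$, the mapping $G_F(u)=\Phi(u,F(u))$ is pseudo-monotone on $K$ and $\sup_K\|G_F-F\|\le\varepsilon$. We claim that

$$\Phi(u,p)\text{ is a positive multiple of }p\quad\text{whenever }\|u\|\le\tfrac14,\ \ 0<\|p\|\le\tfrac18 .\tag{5.1}$$

First let $\|v\|\le1/2$ and $q\neq0$. Put $\hat q=q/\|q\|$ and $F(x)=(\|q\|+\|x-v\|)\hat q$. At $x=v-\hat q/2\in K$ we have $\langle G_F(x),\hat q\rangle\ge1/2-\varepsilon>0$. By Remark 2.2,

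$$\langle\Phi(v,q),q\rangle>0.\tag{5.2}$$

Now fix $u,p$ as in (5.1), and let $z$ satisfy $\|z\|=1/4$ and $\langle p,z\rangle<0$. Put $v=u+z$ and $q=-tz$, with $t>0$ so small that $\langle q-p,z\rangle\ge0$ and $\|q-p\|\le1/4$. Identifying $\mathbb R^2$ with $\mathbb C$, define
$$F(x)=p+\frac{q-p}{z}\,(x-u).$$
The coefficient has nonnegative real part and absolute value at most one, so $F$ is monotone and $1$-Lipschitz. Moreover, $F(u)=p$ and $F(v)=q$. By (5.2), $\langle G_F(v),u-v\rangle>0$. Remark 2.2 then gives $\langle\Phi(u,p),z\rangle<0$. As this holds for all such $z$, (5.1) follows.

For the constant mapping $F\equiv p$, the mapping $G_F$ is therefore parallel to $p$ near the origin. Taking $v-u$ orthogonal to $p$ in Definition 2.1(b) shows that $G_F$ is not strongly pseudo-monotone.

## 6 Conclusions

A Tikhonov term produces strong pseudo-monotonicity when it is combined with an implicit extragradient step of suitably varying length. Under the assumptions of Theorems 3.4 and 4.3, this gives uniform approximation by strongly pseudo-monotone mappings, the optimal order of their modulus, and a Weierstrass theorem in finite dimensions.

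Several points are not settled here. The optimal modulus is attained by Hölder continuous approximations, whereas Theorem 4.3 gives no uniform bound on the modulus or the Lipschitz constant. We do not know whether (4.2) can be dropped in infinite dimensions, or whether Theorem 4.3(b) extends to merely continuous mappings. Finally, Corollary 3.6 concerns generic mappings and backtracking stepsizes, so it does not decide the strong convergence question of [6] for a given Lipschitz mapping.
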